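# TWO QUADRATIC TERMS SUFFICE: ITERATION LOWER BOUNDS FOR A CORRECTOR-PREDICTOR ALGORITHM IN CONVEX QUADRATIC SEMIDEFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Cao and Chen gave an $O(\sqrt n\log(n/\varepsilon))$ corrector-predictor algorithm for convex quadratic semidefinite problems whose quadratic operator is a sum of $l$ terms $H_i^TXH_i$. We show that this bound is attained with $l=2$ and no linear constraints, for all predictor step lengths that keep the iterates in the algorithm's neighborhood. The example is a nearest positive semidefinite matrix problem in which one principal block has a weight polylogarithmic in $n$. One instance serves all accuracies. For a block of order $\rho\le n/2$ and sufficiently large weight, the worst-case iteration count with optimal step lengths is $\Theta((n^{1/4}+\sqrt\rho)\log(n/\varepsilon))$. We also treat other operators, again without linear constraints. For one term, the worst-case exponent of $n$ is $1/4$. For $l\ge4$ terms and condition number at most $\kappa$, where $\kappa\ge3$, it is $1/2-\Theta(1/(\sqrt\kappa\log l))$.

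**Keywords:** convex quadratic semidefinite optimization; corrector-predictor algorithm; iteration complexity; lower bound.

## 1. Introduction

We study the convex quadratic semidefinite optimization (CQSDO) problem without linear constraints,

$$
(P)\qquad \min\ C\bullet X+\tfrac12X\bullet\Omega(X),\qquad X\succeq0,
$$

together with its dual

$$
(D)\qquad \max\ -\tfrac12X\bullet\Omega(X),\qquad S=C+\Omega(X),\quad X\succeq0,\quad S\succeq0 .
$$

Here $C,X,S$ lie in the space $\mathbf S^n$ of real symmetric matrices of order $n\ge2$, and $A\bullet B=\mathrm{Tr}(AB)$. As in [8] and [18], the operator has the form

$$
\Omega(X)=\sum_{i=1}^lH_i^TXH_i,\qquad H_i\in\mathbb R^{n\times n}. \tag{1}
$$

We assume throughout that $\Omega$ is self-adjoint and positive definite on $\mathbf S^n$. Its condition number is the ratio of its extreme eigenvalues. Our main example is the two-term operator

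$$
\Omega_{\rho,\kappa}(X)=X+(\kappa-1)\Pi X\Pi,\qquad \kappa\ge1,\quad 1\le\rho\le n/2,
$$

where $\Pi$ projects onto the first $\rho$ coordinates. Its condition number is $\kappa$.

**Remark 1.** For $C=-\Omega_{\rho,\kappa}(G)$, problem $(P)$ asks for the positive semidefinite matrix nearest to $G$, when squared errors in the leading $\rho\times\rho$ block have weight $\kappa$ and all others have weight one.

Li, Cao and Chen [8] analyzed a corrector-predictor algorithm for CQSDO problems with operator (1) and arbitrary linear constraints. It uses the direction of Darvay [3], which Wang and Bai [17] had extended to semidefinite optimization. Its iteration bound is $O(\sqrt n\log(n/\varepsilon))$, whatever the number of terms or constraints. For linear objectives, having few constraints helps: Song and Zhang [15] recently obtained $\widetilde O(\sqrt m)$ iterations for $m$ constraints by changing the barrier. This raises the question whether few terms in (1) give a similar saving for the algorithm of [8].

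The closest lower bounds that we know concern linear optimization. Todd and Ye [16] proved a bound of order $n^{1/3}$ for long-step methods. Deza, Terlaky and Zinchenko [5] approached $\sqrt n$ with redundant Klee-Minty cubes. Mut and Terlaky [13] showed, for every $\eta>0$, that a variant of the Mizuno-Todd-Ye algorithm [11] can need $n^{1/2-\eta}$ iterations to reduce the barrier parameter by a constant factor. Allamigeon et al. [1], and recently Kaul and Végh [7], obtained exponential bounds over very large ranges of that parameter. All these examples rest on many carefully placed linear constraints.

Our purpose is to show that two terms in (1) already force the full count $\sqrt n\log(n/\varepsilon)$. There is no loss in the exponent, and the instance does not depend on $\varepsilon$. The lower bound also holds for polygonal paths in a fixed two-sided neighborhood of the central path. Upper bounds then show that the ingredients of the example are needed. One term is not enough, the weighted block must have order proportional to $n$, and its weight must be at least of order $\log^2n$.

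Section 2 fixes the notation and Section 3 states the algorithm. Section 4 contains the constructions and estimates. The iteration bounds are collected in Section 5, and Section 6 discusses their limits.

## 2. Preliminaries

We write $E$ for the identity matrix and $I$ for the identity operator. The Schatten norm $\|X\|_p$ is the $\ell_p$ norm of the singular values, so $\|X\|_2=\|X\|_F$. The induced norm of an operator is $\|\cdot\|_{p\to p}$. Logarithms are natural, and $0<\varepsilon\le1$.

### 2.1. The central path

A pair $(X,S)$ is *strictly feasible* if $S=C+\Omega(X)$ and $X,S\succ0$. For a unit vector $v$, the form (1) gives $v^T\Omega(E)v\ge v^T\Omega(vv^T)v>0$. Hence large multiples of $E$ give strictly feasible pairs. For each $\mu>0$ there is therefore a unique strictly feasible pair with $XS=\mu E$, the *$\mu$-center* [18].

Put $g=g(X,S)=X\bullet S/n$. For $K\ge1$, the *two-sided neighborhood* $\mathcal W(K)$ consists of the strictly feasible pairs for which all eigenvalues of $XS$ lie in $[g/K,Kg]$.

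For invertible $L$, the substitution $X=L\tilde XL^T$, $\tilde S=L^TSL$ gives a *congruent* problem with data $L^TCL$ and $L^TH_iL$. It preserves strict feasibility and the number of terms. It also preserves the eigenvalues of $X'S$ for any two pairs $(X,S)$ and $(X',S')$.

### 2.2. The search direction

Let $D\succ0$ be the Nesterov-Todd scaling matrix, defined by $D^2SD^2=X$. Set

$$
V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu},\qquad
\delta(X,S;\mu)=\|E-V\|_F,\qquad
\bar\Omega(Y)=D\,\Omega(DYD)\,D .
$$

A *step with right-hand side* $P_V$ solves

$$
D_S=\bar\Omega(D_X),\qquad D_X+D_S=P_V \tag{2}
$$

and moves to

$$
X'=\sqrt\mu\,D(V+D_X)D,\qquad S'=\sqrt\mu\,D^{-1}(V+D_S)D^{-1}. \tag{3}
$$

This preserves the equation $S=C+\Omega(X)$. Since $\bar\Omega$ is positive definite, $D_X\bullet D_S\ge0$.

## 3. The corrector-predictor algorithm

The analysis in [8] uses the threshold $1/8$ and the step length $\theta=1/(8\sqrt n)$. We keep the threshold and allow a different $\theta$ in each iteration.

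> **Algorithm.**
>
> **Input:** an accuracy $\varepsilon$, the parameter $\mu=1$, and the $1$-center $(X,S)$.
>
> **While** $n\mu>\varepsilon$:
>
> 1. *Corrector step.* Take the step with $P_V=2(E-V)$.
> 2. *Predictor step.* Recompute $D$ and $V$, choose $\theta\in(0,1/2)$, and take the step with $P_V=-2\theta V$.
> 3. *Update.* Replace $\mu$ by $(1-2\theta)\mu$.

A run is *admissible* if every iteration ends at a strictly feasible pair with $\delta\le1/8$. Let $N(\Omega,C,\varepsilon)$ be the least number of iterations of an admissible run. A lower bound on this number applies to every rule for choosing admissible step lengths, including rules that look ahead.

## 4. Analysis of the algorithm

Besides standard matrix theory, we use two known results.

**Lemma 4.1.** (See [6, Chapter III].) *The following hold for complex square matrices of any order.*

*(i) There is an absolute constant $t\ge1$ such that replacing the entries below the diagonal by zeros multiplies $\|\cdot\|_4$ by at most $t$.*

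*(ii) Let $1\le p_0,p_1\le\infty$, $0\le\vartheta\le1$ and $1/p=(1-\vartheta)/p_0+\vartheta/p_1$. Then every linear operator $\mathcal T$ satisfies $\|\mathcal T\|_{p\to p}\le\|\mathcal T\|_{p_0\to p_0}^{1-\vartheta}\|\mathcal T\|_{p_1\to p_1}^{\vartheta}$.*

Part (ii) also holds for operators on complex symmetric matrices, because $X\mapsto(X+X^T)/2$ is a contraction in every Schatten norm. Our operator norms refer to that space.

**Lemma 4.2.** (See [2, Sections 2.2 and 2.6].) *Suppose the graph of $f:(0,1]\to\mathbb R$ is defined by a first-order formula in real polynomial equations and inequalities. Then there is $q\ge1$ such that $|f(s)|<s^{-q}$ for all sufficiently small $s$.*

### 4.1. Corrector and predictor steps

The first part of the next lemma is the usual quadratic convergence estimate [8], [17]. The second follows the principle of [11] that the second-order term governs the step length.

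**Lemma 4.3.** *(i) If $\delta\le1/8$, the corrector step gives a strictly feasible pair with $\delta\le1/64$.*

*(ii) Suppose that $\Gamma\ge n^{1/4}$ and*

$$
\|(I+\bar\Omega)^{-1}E\|_4\le\Gamma\qquad\text{for every }D\succ0. \tag{4}
$$

*Then the constant step length $\theta=1/(12\Gamma)$ gives an admissible run, and $N(\Omega,C,\varepsilon)\le\lceil6\Gamma\log(n/\varepsilon)\rceil$ for every $C$.*

**Proof.** For either step, put $\tilde X=V+D_X$, $\tilde S=V+D_S$ and $M=(\tilde X\tilde S+\tilde S\tilde X)/2$. The sum $\tilde X+\tilde S$ is $2E$ or $2(1-\theta)V$, so it is positive definite.

Suppose that $\|M/\xi-E\|_F\le\eta<1$ for some $\xi>0$. Then $(\tilde X+\tilde S)^2-(\tilde X-\tilde S)^2=4M\succ0$. Operator monotonicity of the square root gives $\tilde X+\tilde S\succ|\tilde X-\tilde S|$, and hence $\tilde X,\tilde S\succ0$. Let $\lambda_i$ be the eigenvalues of $\tilde X\tilde S/\xi$. Since $\mathrm{Tr}(Y^2)\le\|(Y+Y^T)/2\|_F^2$ for real $Y$,

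$$
\delta(X',S';\xi\mu)^2=\sum_i(\sqrt{\lambda_i}-1)^2\le\sum_i(\lambda_i-1)^2\le\eta^2. \tag{5}
$$

For the corrector step, $M=E-(D_X-D_S)^2/4$ and $\|D_X-D_S\|_F\le\|P_V\|_F=2\delta$. Taking $\xi=1$ in (5) proves (i).

For the predictor step, $M=(1-2\theta)V^2+(D_XD_S+D_SD_X)/2$. We have $\|V-E\|_F\le1/64$, and $(I+\bar\Omega)^{-1}$ is a contraction in the Frobenius norm. Thus (2) and (4) give

$$
\|D_X\|_4\le2\theta(\Gamma+\tfrac1{64}),\qquad \|D_S\|_4\le4\theta(\Gamma+\tfrac1{64}).
$$

By Hölder's inequality, $\|D_XD_S\|_F\le9\theta^2\Gamma^2=1/16$. With $\xi=1-2\theta\ge5/6$ we obtain

$$
\|M/\xi-E\|_F\le\tfrac1{64}\cdot\tfrac{129}{64}+\tfrac65\cdot\tfrac1{16}<\tfrac18 .
$$

So the run is admissible by (5). The iteration bound follows from $1-2\theta\le e^{-2\theta}$. ∎

The value $\Gamma=\sqrt n$ always satisfies (4). This recovers the bound of [8] for problem $(P)$.

### 4.2. Certificates of slow progress

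A sequence of strictly feasible pairs is *$K$-regular* if the following two conditions hold.

- Every pair satisfies $g\le2$ and $\lambda_{\min}(XS)\ge g/K$.
- Any consecutive pairs $(X,S)$ and $(X',S')$ satisfy

$$
\max\{\lambda_{\max}(X'S),\ \lambda_{\max}(XS')\}\le K\max\{g,g'\}.
$$

We call $\Omega$ *$r$-hard* if there is a matrix $C$ with the following property. For every $K$ with $1\le K\le r/12$, every $K$-regular sequence $(X^k,S^k)_{k=0}^N$ with $g(X^0,S^0)=1$ satisfies

$$
N\ge\frac r{24K}\log\frac r{3\,X^N\bullet S^N}. \tag{6}
$$

This property is preserved by congruence and by decreasing $r$. It is vacuous for $r<12$.

A *certificate* for $\Omega$ consists of integer *levels* $\nu_1,\dots,\nu_n$, indices $a,b$ with $\nu_a=-1$ and $\nu_b=1$, and symmetric matrices $U$ and $W=\Omega(U)$ of the form

$$
U=\sum_{\nu_i=0}u_ie_ie_i^T+uF+U',\qquad
W=-\sum_{\nu_i=0}w_ie_ie_i^T+wF+W'.
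$$

Here $F=e_ae_b^T+e_be_a^T$, $u_i,w_i\ge0$ and $u,w>0$. We require that $U'_{ij}=0$ unless $\nu_i+\nu_j>0$, and that $W'_{ij}=0$ unless $\nu_i+\nu_j<0$. The *gain* of the certificate is

$$
r=\frac1{\sqrt{uw}}\sum_{\nu_i=0}\sqrt{u_iw_i}.
$$

A certificate ties many diagonal entries to one off-diagonal position. The diagonal entries force that position to be large, while a regular step can change it only a little.

**Lemma 4.4.** *An operator with a certificate of gain $r$ is $r$-hard.*

**Proof.** Let $R\ge1$ be a large number. Define diagonal matrices by $X^*_{ii}=uR^{\nu_i}$ for $\nu_i>0$ and $S^*_{ii}=wR^{-\nu_i}$ for $\nu_i<0$, with all other entries zero. Put $C=S^*-\Omega(X^*)$. In this proof, the constants in $O(\cdot)$ depend only on $\Omega$ and the certificate. Since $K\le r/12$, one choice of $R$ will serve all sequences.

*Step 1: sizes of the entries.* Let $(X,S)$ belong to a $K$-regular sequence. Since $S-S^*=\Omega(X-X^*)$ and $X^*S^*=0$,

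$$
(X-X^*)\bullet\Omega(X-X^*)+X\bullet S^*+X^*\bullet S=ng .
$$

All three terms are nonnegative. Hence $X-X^*$ and $S-S^*$ are $O(\sqrt g)$, and

$$
X_{ii}\le ngR^{\nu_i}/w\quad(\nu_i<0),\qquad S_{ii}\le ngR^{-\nu_i}/u\quad(\nu_i>0). \tag{7}
$$

In particular, $X_{ii}=O(R^{\nu_i})$ and $S_{ii}=O(R^{-\nu_i})$ for every $i$. If $\nu_i+\nu_j<0$, then (7) applies to at least one of the two indices, so $X_{ij}^2\le X_{ii}X_{jj}=O(g/R)$. Similarly, $S_{ij}^2=O(g/R)$ if $\nu_i+\nu_j>0$. Therefore $W'\bullet X$ and $U'\bullet S$ are $O(\sqrt{g/R})$.

*Step 2: a measure of progress.* Put

$$
\phi=\frac{wX_{ab}-uS_{ab}}{\sqrt{uw}} .
$$

Self-adjointness gives $U\bullet(S-S^*)=W\bullet(X-X^*)$. Also $U\bullet S^*=W\bullet X^*=0$. Consequently,

$$
2\sqrt{uw}\,\phi=\sum_{\nu_i=0}(u_iS_{ii}+w_iX_{ii})+O(\sqrt{g/R}).
$$

From $S\succeq(g/K)X^{-1}$ we get $X_{ii}S_{ii}\ge g/K$. The arithmetic-geometric mean inequality then gives $\phi\ge r\sqrt{g/K}-O(\sqrt{g/R})$.

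In the other direction, (7) gives

$$
X_{ab}^2\le\frac{ng}{wR}(uR+O(1)),\qquad S_{ab}^2\le\frac{ng}{uR}(wR+O(1)).
$$

Thus, for large $R$,

$$
\frac r2\sqrt{g/K}\le\phi\le3\sqrt{ng}. \tag{8}
$$

*Step 3: the effect of one step.* Let $(X',S')$ be the next pair, and put $\bar g=\max\{g,g'\}$. Expanding around $(X^*,S^*)$ gives

$$
(X'S)_{ba}=R\,(wX'_{ab}+uS_{ab})+O(\bar g).
$$

Since $\|(X')^{1/2}S^{1/2}\|_\infty^2=\lambda_{\max}(X'S)$, we also have

$$
|(X'S)_{ba}|\le\sqrt{X'_{bb}\,S_{aa}\,\lambda_{\max}(X'S)}\le(R+O(1))\sqrt{uwK\bar g}.
$$

For large $R$, it follows that $|wX'_{ab}+uS_{ab}|\le\frac32\sqrt{uwK\bar g}$. The same bound holds for $|wX_{ab}+uS'_{ab}|$. Subtracting the two expressions and using (8), we find

$$
|\phi'-\phi|\le3\sqrt{K\bar g}\le\frac{6K}r\max\{\phi,\phi'\}.
$$

As $6K/r\le1/2$, this implies $\phi'\ge e^{-12K/r}\phi$. Applying (8) to the first and last pairs gives

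$$
e^{24KN/r}\ge\frac{r^2}{36K\,X^N\bullet S^N}\ge\frac r{3\,X^N\bullet S^N},
$$

which is (6). ∎

We now pass from regular sequences to the algorithm. Part (i) below is a quantitative instance of the slow convergence on degenerate problems studied in [12].

**Lemma 4.5.** *(i) Every $\Omega$ satisfies $N(\Omega,0,\varepsilon)\ge n^{1/4}\log(n/\varepsilon)$.*

*(ii) If $\Omega$ is $r$-hard, there is a matrix $C$ such that, for all $\varepsilon\in(0,1]$,*

$$
N(\Omega,C,\varepsilon)\ge\frac{n^{1/4}+r}{784}\log\frac n\varepsilon .
$$

**Proof.** (i) For $C=0$ we have $\bar\Omega(V)=V$. If $V$ is a multiple of $E$, then (2) gives $D_X=D_S=P_V/2$. By induction, $V$ is always a multiple of $E$, and every corrector step ends at the $\mu$-center.

Write $1-2\theta=e^{-y}$. After the predictor step and the update,

$$
V=\frac{1-\theta}{\sqrt{1-2\theta}}E=\cosh(y/2)E .
$$

Hence $\delta\ge\sqrt n\,y^2/8$, and admissibility forces $y\le n^{-1/4}$. This proves (i).

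(ii) If $r\le48n^{1/4}$, use (i). Otherwise take the matrix $C$ from the definition of hardness. List the pairs before and after every step of an admissible run. By Lemma 4.3(i), each satisfies $\frac78E\preceq V\preceq\frac98E$. Hence $g\le2\mu\le2$ and $\lambda_{\min}(XS)\ge g/4$.

In each step, $V+D_X$ and $V+D_S$ are positive definite and their sum is at most $\frac94E$. By (3), both $\lambda_{\max}(X'S)$ and $\lambda_{\max}(XS')$ are at most $\frac94\cdot\frac98\mu\le4g$. So the sequence is $4$-regular.

The sequence has two steps per iteration and ends with $X\bullet S\le2\varepsilon$. By (6),

$$
N(\Omega,C,\varepsilon)\ge\frac r{192}\log\frac r{6\varepsilon}\ge\frac r{768}\log\frac n\varepsilon .
$$

Finally, $n^{1/4}+r\le49r/48$. ∎

### 4.3. A hard operator with two terms

Magajna [9] showed that operators $\sum_iA_iXB_i$ with positive coefficients can have spectrum outside $[0,\infty)$ in infinite dimension, although they are positive for the trace inner product. That phenomenon suggested the finite-dimensional construction below.

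For a diagonal matrix $\Lambda$ of order $k$, write

$$
J(\Lambda)=\begin{pmatrix}0&0&\Lambda\\0&\Lambda&0\\\Lambda&0&0\end{pmatrix}.
$$

**Lemma 4.6.** *Let $\Lambda,Y,Z,G$ be diagonal matrices of order $k$. Suppose that $\Lambda\succ0$, that $Y$ is invertible, and that $\mathrm{Tr}(\Lambda(Z+2G))>0$. Then there is $A\succ0$ of order $3k$ with*

$$
AJ(\Lambda)A=\begin{pmatrix}0&Y&G\\Y&Z&*\\G&*&*\end{pmatrix},
$$

*where the starred blocks are not prescribed.*

**Proof.** The diagonal matrix $T=\mathrm{diag}(Y^{-1}\Lambda^{-1/2},\Lambda^{1/2},Y\Lambda^{3/2})$ satisfies $TJ(E)T=J(\Lambda)$. If $A_0$ solves the problem for the data $(E,E,\Lambda Z,\Lambda G)$, then $T^{-1}A_0T^{-1}$ solves it for $(\Lambda,Y,Z,G)$. So we may assume $\Lambda=Y=E$. Write $J=J(E)$.

For symmetric $M_1,M_2$, consider

$$
W=\begin{pmatrix}0&E&G\\E&Z&M_1\\G&M_1&M_2\end{pmatrix}.
$$

The leading block of order $2k$ in $W-\lambda J$ has determinant $(-1)^k$ and inverse $\begin{pmatrix}\lambda E-Z&E\\E&0\end{pmatrix}$. Taking its Schur complement gives $\det(W-\lambda J)=\det Q(\lambda)$, where

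$$
Q(\lambda)=(\lambda E-G)(\lambda E-Z)(\lambda E-G)-2\lambda M_1+GM_1+M_1G-M_2 .
$$

By choosing $M_1$ and $M_2$, we can make $Q$ any cubic with symmetric coefficients that begins with $\lambda^3E-\lambda^2(Z+2G)$. We now choose one whose determinant has $3k$ distinct positive zeros.

By the Schur-Horn theorem, there is an orthonormal basis in which all diagonal entries of $Z+2G$ have the same value $3z>0$. Work in that basis. Let $\Delta$ be diagonal with distinct entries $\Delta_{ii}\in(0,z)$. Let $L$ be upper triangular with $L+L^T+\Delta=Z+2G$. The numbers $L_{ii}=(3z-\Delta_{ii})/2$ are distinct and exceed $z$. Set

$$
Q_0(\lambda)=(\lambda E-L)^T(\lambda E-\Delta)(\lambda E-L),\qquad Q(\lambda)=Q_0(\lambda)-\eta E .
$$

This cubic has the required leading coefficients.

The polynomial $\det Q_0$ has $k$ simple zeros in $(0,z)$, and these persist for small $\eta>0$. For $\lambda\ge z$, the matrix $Q_0(\lambda)$ is positive semidefinite and is singular exactly at the points $L_{ii}$. For small $\eta>0$, the function $\lambda_{\min}(Q(\lambda))$ therefore has a zero just to each side of every $L_{ii}$. This gives $3k$ distinct positive zeros $\lambda_i$ in total.

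The corresponding solutions of $Wv_i=\lambda_iJv_i$ form a basis, and $v_i^TJv_j=0$ for $i\ne j$. As $J$ is nonsingular, we can scale them into the columns of a matrix $\Phi$ with

$$
\Phi^TJ\Phi=\Sigma,\qquad \Phi^TW\Phi=\Sigma\,\mathrm{diag}(\lambda_i),\qquad \Sigma=\mathrm{diag}(\pm1).
$$

Then $J=J^{-1}=\Phi\Sigma\Phi^T$. The matrix $A=\Phi^{-T}\mathrm{diag}(\sqrt{\lambda_i})\Phi^{-1}$ is positive definite and satisfies $AJA=W$. ∎

**Lemma 4.7.** *There are absolute constants $\gamma>0$ and $\kappa_0\ge3$ such that, for $\kappa\ge\kappa_0$ and $1\le\rho\le n/2$, the operator $\Omega_{\rho,\kappa}$ is $r$-hard with $r=\frac15\rho^{1/2-\kappa^{-\gamma}}$.*

**Proof.** We may assume $\rho\ge12$, since the claim is otherwise vacuous.

*Step 1: three small matrices.* For $s\in(0,1]$, put $\beta=\sqrt{2(1+s)}$. Apply Lemma 4.6 to the following data.

| type | $\Lambda$ | $Y$ | $Z$ | $G$ | $\mathrm{Tr}(\Lambda(Z+2G))$ |
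|---|---|---|---|---|---|
| leaf | $1$ | $1$ | $1/2$ | $0$ | $1/2$ |
| inner | $\mathrm{diag}(\beta,1,1)$ | $\mathrm{diag}(\beta,-1,-1)$ | $\mathrm{diag}(\beta,-1,-1)$ | $0$ | $2s$ |
| root | $1$ | $-1$ | $-1$ | $1$ | $1$ |

Only the inner matrix depends on $s$. Let $f(s)$ be the infimum of the numbers $x\ge1$ for which it can be chosen with spectrum in $[1/x,x]$. This function is finite. It has a first-order definition, because the matrix has fixed order nine.

By Lemma 4.2, there is $q\ge1$ such that, for all small $s$, the three matrices can be chosen with spectra in $[s^q,s^{-q}]$. Put $\gamma=1/(8q)$ and $s=\kappa^{-\gamma}$. If $\kappa_0$ is large enough, all three spectra lie in $[\kappa^{-1/8},\kappa^{1/8}]$.

*Step 2: assembly on a tree.* Let $h\ge1$ be the largest integer with $6\cdot2^h\le\rho$. Take the complete binary tree with leaves at height $0$ and root $o$ at height $h$. Give each vertex $v$ three coordinates $v^+,v^0,v^-$. Their total number is $n_1=3(2^{h+1}-1)\le\rho$. Let $U$ be block diagonal, with block $\beta^jJ(1)$ at each vertex of height $j$.

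Define *cells* as follows.

- Each leaf alone is a leaf cell, of index $0$.
- Each vertex of height $j\ge1$, together with its two children, is an inner cell of index $j$.
- The root alone is a root cell, of index $h+1$.

A vertex of height $j$ lies in exactly two cells, of indices $j$ and $j+1$. So the even cells partition the vertices, and so do the odd cells.

Let $A$ be block diagonal over the even cells and $B$ block diagonal over the odd cells. On each cell we use the matrix of its type from Step 1. Within a cell, coordinates are grouped by superscript in the order $+,0,-$, with the parent first in each group. Put $W=AUA+BUB$.

On each cell, $U$ is a positive multiple of the corresponding $J(\Lambda)$. Let $v$ have height $j$. Its cell of index $j$ contributes $\beta^j$ to both $W_{v^+v^0}$ and $W_{v^0v^0}$, and its cell of index $j+1$ contributes $-\beta^j$ to both. The only exception is that a leaf cell contributes $1/2$ to $W_{v^0v^0}$. Up to symmetry, the nonzero entries of $W$ are therefore:

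- $W_{v^0v^0}=-1/2$ for each leaf $v$;
- $W_{o^+o^-}=\beta^h$;
- entries from the starred blocks, whose superscripts are $(0,-)$ or $(-,-)$.

Give level $-1$ to every $v^-$ and level $0$ to every $v^0$. Give level $1$ to $o^+$ and level $2$ to every other $v^+$. With $a=o^-$ and $b=o^+$, the matrices $U,W$ form a certificate with $u=w=\beta^h$. Its gain is

$$
\frac{2^h}{\sqrt2\,\beta^h}=2^{(h-1)/2}(1+s)^{-h/2}\ge\sqrt{\rho/24}\;\rho^{-s}\ge\tfrac15\rho^{1/2-s}.
$$

*Step 3: passage to a projection.* By Step 1, $B\preceq\kappa^{1/4}A\preceq\sqrt{\kappa-1}\,A$. So $T=A^{-1/2}BA^{-1/2}/\sqrt{\kappa-1}$ satisfies $0\preceq T\preceq E$. Its classical Halmos dilation

$$
\begin{pmatrix}T&(T-T^2)^{1/2}\\(T-T^2)^{1/2}&E-T\end{pmatrix}
$$

is an orthogonal projection of rank $n_1$. Append diagonal zeros and ones to obtain a projection $\Pi'$ of order $n$ and rank $\rho$. Define

$$
\hat A=A\oplus E,\qquad \hat B=\sqrt{\kappa-1}\,\hat A^{1/2}\Pi'\hat A^{1/2},\qquad \hat\Omega(X)=\hat AX\hat A+\hat BX\hat B .
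$$

The leading block of $\hat B$ is $B$, so the leading block of $\hat\Omega(U\oplus0)$ is $W$.

Give level $-3$ to all new coordinates. Every entry involving a new coordinate then has negative level sum. Hence $U\oplus0$ gives a certificate for $\hat\Omega$ with the same gain.

Congruence by $\hat A^{-1/2}$, followed by an orthogonal change of basis, turns $\hat\Omega$ into $\Omega_{\rho,\kappa}$. Lemma 4.4 completes the proof. ∎

### 4.4. Hard operators with more terms

With four or more terms there is a fully explicit construction. It is a tree version of the tridiagonal quadratic used in lower bounds for first-order methods [14].

**Lemma 4.8.** *For $l\ge4$ and $\kappa\ge3$, there is an operator (1) with condition number at most $\kappa$ that is $r$-hard with*

$$
r=\tfrac1{30}\,n^{1/2-8/(\sqrt\kappa\log l)} .
$$

**Proof.** We may assume $n\ge4$. Put $d=l-2$ and choose $h\ge1$ with $d^{h-1}\le n/4<d^h$. Let $d_j=d$ for $j<h$, and let $d_h=\lfloor n/(4d^{h-1})\rfloor$.

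Take a tree with root $o$ at height $h$, in which each vertex of height $j\ge1$ has $d_j$ children. It has $k=d_1\cdots d_h\in[n/8,n/4]$ leaves and at most $2k+1\le n-1$ vertices. Use one coordinate for each vertex. Call the remaining coordinates isolated, and let $o'$ be one of them.

The tree has maximum degree at most $l-1$, so its edges split into $l-1$ matchings. Let $H_1,\dots,H_{l-1}$ be their symmetric adjacency matrices, with weight $d_j^{-1/4}$ on edges between heights $j-1$ and $j$. Put $\Psi(X)=\sum_{i<l}H_iXH_i$. This operator maps diagonal matrices to diagonal matrices.

Let $z_j=(d_1\cdots d_j)^{1/2}$, with $z_0=1$. For a sequence $x_0,\dots,x_h$, let $[x_j]$ be the diagonal matrix on the tree with entry $z_jx_j$ at each vertex of height $j$. Summing over the children and the parent of a vertex gives

$$
\Psi([x_j])=[x_{j-1}+x_{j+1}],\qquad x_{-1}=x_{h+1}=0. \tag{9}
$$

Let $A_0$ be diagonal on the tree, with entry $1$ at the root and the leaves and $\sqrt2$ elsewhere. By (9), the map $X\mapsto A_0^{-1}\Psi(X)A_0^{-1}$ fixes $[1]\succ0$. It preserves the semidefinite order, so it maps the set $\{-[1]\preceq X\preceq[1]\}$ into itself. Its spectral radius is therefore at most one. It is also self-adjoint for the inner product $X\bullet A_0X'A_0$. Hence, for $X$ supported on the tree,

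$$
|X\bullet\Psi(X)|\le X\bullet A_0XA_0. \tag{10}
$$

Put $\sigma=2\,\mathrm{artanh}\sqrt{2/\kappa}$. For $\kappa\ge3$ we have $\sigma\le4/\sqrt\kappa$. Define

$$
H_l=\sqrt{\cosh\sigma}\,A_0\oplus\sqrt{\sinh\sigma}\,E,\qquad \Omega(X)=\Psi(X)+H_lXH_l .
$$

By (10), the eigenvalues of $\Omega$ on the tree block lie in $[\cosh\sigma-1,\,2(\cosh\sigma+1)]$. Every other entry is multiplied by a number in $[\sinh\sigma,\,2\cosh\sigma]$, which lies in the same interval. So $\Omega$ is positive definite, with condition number at most $2\coth^2(\sigma/2)=\kappa$.

Now take $x_j=(-e^\sigma)^j$ and $U=[x_j]-z_hx_he_{o'}e_{o'}^T$. By (9), the diagonal matrix $W=\Omega(U)$ has entry $-\sinh\sigma$ at each leaf. It agrees with $(\sinh\sigma)U$ at $o$ and $o'$, and it vanishes elsewhere.

Replace the basis vectors $e_o,e_{o'}$ by

$$
e_b=\frac{e_o+e_{o'}}{\sqrt2},\qquad e_a=(-1)^h\,\frac{e_o-e_{o'}}{\sqrt2}.
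$$

Give level $0$ to the leaves, level $-1$ to $a$, and level $1$ to all other coordinates. We obtain a certificate with

$$
u_i=1,\qquad w_i=\sinh\sigma,\qquad u=\sqrt k\,e^{\sigma h},\qquad w=u\sinh\sigma .
$$

Its gain is $\sqrt k\,e^{-\sigma h}$. Since $d^2\ge l$, we have $h\le1+2\log n/\log l$. Also $\sqrt8\,e^\sigma<30$. The gain is therefore at least $r$, and Lemma 4.4 applies. ∎

### 4.5. The size of the predictor direction

It remains to see how close these constructions are to the worst case.

**Lemma 4.9.** *Condition (4) holds with $\Gamma=n^{1/4}$ if $l=1$. It holds with $\Gamma=n^{1/4}+\sqrt\rho$ if $\Omega=\Omega_{\rho,\kappa}$, for every $\kappa\ge1$.*

**Proof.** If $l=1$, then $\bar\Omega(Y)=H^TYH$ with $H=DH_1D$. Comparing this operator and its adjoint at $E$ gives $H^TH=HH^T$. Hence $(I+\bar\Omega)^{-1}E=(E+H^TH)^{-1}$, whose eigenvalues lie in $(0,1]$.

For $\Omega_{\rho,\kappa}$, put $A=D^2$ and

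$$
q_0(Y)=2\,\mathrm{Tr}\,Y-\|Y\|_F^2-Y\bullet AYA,\qquad
q_1(Y)=q_0(Y)-(\kappa-1)\|\Pi DYD\Pi\|_F^2 .
$$

Their maximizers are $Y_0=(E+A^2)^{-1}$ and $Y_1=(I+\bar\Omega)^{-1}E$.

Let the $n-\rho$ columns of $Q$ be an orthonormal basis of $\ker(\Pi D)$. Put $A'=Q^TAQ$ and $Y_2=Q(E+(A')^2)^{-1}Q^T$. Let $\alpha_i$ and $\alpha_i'$ be the eigenvalues of $A$ and $A'$ in increasing order. Interlacing gives $\alpha_i'\le\alpha_{i+\rho}$, and so

$$
q_1(Y_2)=\sum_{i=1}^{n-\rho}\frac1{1+(\alpha_i')^2}\ge\sum_{i=1}^n\frac1{1+\alpha_i^2}-\rho=q_0(Y_0)-\rho .
$$

Since $q_0(Y_1)\ge q_1(Y_1)\ge q_1(Y_2)$, we conclude that

$$
\|Y_1-Y_0\|_F^2\le q_0(Y_0)-q_0(Y_1)\le\rho .
$$

Together with $\|Y_0\|_4\le n^{1/4}$, this proves the claim. ∎

The next proof combines two known ideas. One is the passage from exponent $2$ to a slightly larger exponent, as in Meyers [10]. The other is Chebyshev approximation of an inverse, as in [4].

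**Lemma 4.10.** *There are absolute constants $c_1,c_2>0$ with the following property. If $\Omega$ has $l\ge2$ terms and condition number at most $\kappa$, then (4) holds for some $\Gamma$ with*

$$
n^{1/4}\le\Gamma\le c_1n^{1/2-c_2/(\sqrt\kappa\log l)} .
$$

**Proof.** After absorbing a scalar into $D$, we may assume $I\preceq\Omega\preceq\kappa I$. For a real unit vector $v$, the matrix $\Omega(vv^T)$ has rank at most $l$. Hence

$$
v^T\Omega(E)v=\mathrm{Tr}\,\Omega(vv^T)\le\sqrt l\,\|\Omega(vv^T)\|_F\le\sqrt l\,\kappa .
$$

Stacking the $H_i$ into a block column $H$ gives $\Omega(X)=H^T(E\otimes X)H$. Thus $\|\Omega\|_{\infty\to\infty}\le\|\Omega(E)\|_\infty\le\sqrt l\,\kappa$. By Lemma 4.1(ii), $\|\Omega\|_{4\to4}\le l^{1/4}\kappa$.

Put $\mathcal D(X)=DXD$, $\mathcal F=(I+\mathcal D^2)^{-1/2}$, $\mathcal G=\mathcal D\mathcal F$ and $\mathcal K=\mathcal G(\Omega-I)\mathcal G$. Then $0\preceq\mathcal K\preceq\kappa I$ and

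$$
(I+\bar\Omega)^{-1}=\mathcal F(I+\mathcal K)^{-1}\mathcal F. \tag{11}
$$

Work in an eigenbasis of $D$, with eigenvalues $d_i$. Each of $\mathcal F,\mathcal G$ multiplies the $(i,j)$ entry by $f(d_id_j)$, for a monotone function $f$ with values in $[0,1]$. Such a multiplier is the average, over $s\in[0,1]$, of the restrictions to the sets $\{(i,j):f(d_id_j)>s\}$.

The rows of each such set are nested. The restriction therefore becomes triangular truncation after permuting rows and columns and inserting zero rows and columns. By Lemma 4.1, $\mathcal F$ and $\mathcal G$ have norm at most $t$ for every $p\in[2,4]$.

Let $\mathcal Z=I-2\mathcal K/\kappa$. Its spectrum lies in $[-1,1]$, and $\|\mathcal Z\|_{4\to4}\le5t^2l^{1/4}$. Let $T_j$ be the Chebyshev polynomials, and put $L=15t^2l^{1/4}$. The spectral theorem and the recurrence $T_{j+1}(x)=2xT_j(x)-T_{j-1}(x)$ give

$$
\|T_j(\mathcal Z)\|_{2\to2}\le1,\qquad \|T_j(\mathcal Z)\|_{4\to4}\le L^j .
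$$

Define $\sigma>0$ by $\cosh\sigma=1+2/\kappa$, so that $\sigma\ge1/\sqrt\kappa$. Put $\vartheta=1/(2\sqrt\kappa\log L)$ and $1/p=1/2-\vartheta/4$. Then $2<p<4$, and interpolation gives $\|T_j(\mathcal Z)\|_{p\to p}\le e^{j\sigma/2}$.

The generating function of the $T_j$ yields

$$
(I+\mathcal K)^{-1}=\tanh(\sigma/2)\Big(I+2\sum_{j\ge1}e^{-j\sigma}T_j(\mathcal Z)\Big).
$$

Hence $\|(I+\mathcal K)^{-1}\|_{p\to p}\le\tanh(\sigma/2)\coth(\sigma/4)\le2$. By (11) and the inequality $\|\cdot\|_4\le\|\cdot\|_p$, condition (4) holds with $\Gamma=2t^2n^{1/p}$. Finally, $\log L=O(\log l)$ for $l\ge2$. ∎

## 5. Iteration complexity

In this section $c>0$ denotes an absolute constant, and $\gamma,\kappa_0,c_1,c_2$ are the constants of Lemmas 4.7 and 4.10. All statements concern problem $(P)$, which has no linear constraints.

**Theorem 5.1.** *Let $1\le\rho\le n/2$.*

*(i) For every $\kappa\ge\kappa_0$ there is a matrix $C$ such that, for all $\varepsilon\in(0,1]$,*

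$$
N(\Omega_{\rho,\kappa},C,\varepsilon)\ge c\,\big(n^{1/4}+\rho^{1/2-\kappa^{-\gamma}}\big)\log\frac n\varepsilon .
$$

*(ii) For every $\kappa\ge1$ and every $C$, a constant step length achieves*

$$
N(\Omega_{\rho,\kappa},C,\varepsilon)\le\Big\lceil6\big(n^{1/4}+\sqrt\rho\big)\log\frac n\varepsilon\Big\rceil .
$$

*The two bounds agree up to an absolute factor when $\kappa\ge\max\{\kappa_0,(\log\rho)^{1/\gamma}\}$.*

**Proof.** Part (i) follows from Lemmas 4.5 and 4.7, and part (ii) from Lemmas 4.3 and 4.9. Under the last condition, $\rho^{-\kappa^{-\gamma}}\ge1/e$. ∎

**Corollary 5.2.** *Let $\Omega=\Omega_{\rho,\kappa}$ with $\rho=\lfloor n/2\rfloor$ and $\kappa\ge\max\{\kappa_0,(\log n)^{1/\gamma}\}$.*

*(i) For some $C$ and all $\varepsilon\in(0,1]$, every admissible run takes at least $c\sqrt n\log(n/\varepsilon)$ iterations. The same holds for a congruent two-term problem whose starting point is $X^0=S^0=E$.*

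*(ii) For some $C$, all $\varepsilon\in(0,1]$ and all $K$ with $1\le K\le\sqrt n/1152$, every polygonal path in $\mathcal W(K)$ from the $1$-center to a pair with $X\bullet S\le\varepsilon$ has at least*

$$
\frac{\sqrt n}{2304K}\log\frac{\sqrt n}{72\,\varepsilon}
$$

*segments.*

**Proof.** By Lemma 4.7, the operator is $(\sqrt n/24)$-hard. The first claim of (i) follows from Lemma 4.5. Congruence by $(X^0)^{1/2}$ moves the $1$-center to $(E,E)$. It preserves both property (6) and the condition $C=0$, so the proof of Lemma 4.5 applies to the congruent problem.

For (ii), discard the part of the path before its last point with $g=1$. Let $(X,S)$ and $(X',S')$ be the ends of a remaining segment, and let $(\bar X,\bar S)$ be its midpoint. Then $X'\preceq2\bar X$ and $S\preceq2\bar S$. Moreover, $g$ is convex along the segment because $\Omega$ is positive definite. Hence

$$
\lambda_{\max}(X'S)\le4\lambda_{\max}(\bar X\bar S)\le4K\max\{g,g'\},
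$$

and the same holds for $XS'$. The vertices thus form a $4K$-regular sequence, and (6) gives the result. ∎

Part (i) shows that Corollary 5.3 of [8] is optimal up to a constant factor. The last theorem describes the roles of the number of terms and the condition number.

**Theorem 5.3.** *(i) If $l=1$, then $N(\Omega,C,\varepsilon)\le\lceil6n^{1/4}\log(n/\varepsilon)\rceil$ for every $C$, and $N(\Omega,0,\varepsilon)\ge n^{1/4}\log(n/\varepsilon)$.*

*(ii) If $\Omega$ has $l\ge2$ terms and condition number at most $\kappa$, then for every $C$,*

$$
N(\Omega,C,\varepsilon)\le\Big\lceil6c_1\,n^{1/2-c_2/(\sqrt\kappa\log l)}\log\frac n\varepsilon\Big\rceil .
$$

*(iii) For all $l\ge4$ and $\kappa\ge3$, there are such an operator $\Omega$ and a matrix $C$ for which, for all $\varepsilon\in(0,1]$,*

$$
N(\Omega,C,\varepsilon)\ge c\,n^{1/2-8/(\sqrt\kappa\log l)}\log\frac n\varepsilon .
$$

**Proof.** The upper bounds follow from Lemmas 4.3, 4.9 and 4.10. The lower bounds follow from Lemmas 4.5 and 4.8. ∎

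For $l\ge4$ and $\kappa\ge3$, the worst case therefore has order $\sqrt n\log(n/\varepsilon)$ exactly when $\sqrt\kappa\log l$ is at least of order $\log n$. For two terms, part (ii) shows that the weight in Corollary 5.2(i) cannot be replaced by any $\kappa=o(\log^2n)$.

## 6. Concluding remarks

Without linear constraints, the worst-case exponent of the corrector-predictor algorithm with optimal step lengths rises from $1/4$ to $1/2$ as soon as (1) has a second term. One weighted principal block produces the whole increase, and its order determines the iteration count up to a constant factor once the weight is large.

Two limitations remain. First, the constant $\gamma$ comes from Lemma 4.2 and is not computed. For $l=2,3$ and large $\kappa$, we therefore place the exponent only between $1/2-\kappa^{-\gamma}$ and $1/2-c/\sqrt\kappa$. Second, the lower bounds concern feasible straight steps in two-sided neighborhoods of the logarithmic barrier's central path. They do not cover one-sided wide neighborhoods, higher-order arcs or other barriers.
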